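\documentclass[11pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\def\bA{\mathbf{A}} \def\bB{\mathbf{B}} \def\bL{\mathbf{L}} \def\bP{\mathbf{P}}
\def\bc{\mathbf{c}} \def\bh{\mathbf{h}} \def\bm{\mathbf{m}} \def\bu{\mathbf{u}}
\def\bv{\mathbf{v}} \def\by{\mathbf{y}}
\def\PP{\mathbb{P}} \def\EE{\mathbb{E}} \def\cF{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{On the Consistency of Decentralized Estimation with Active Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the decentralized noisy 20 questions algorithm of Tsiligkaridis, Sadler and Hero, in which each agent queries the median of its belief and averages the updated belief with those of its neighbors. The algorithm has been stated to reach consensus on the true target on every strongly connected network with positive self-reliances. We show that this statement is false: for every $M\ge 9$, consensus and consistency both fail almost surely, for every interior target, on an open set of $M$-agent networks. We then prove a replacement theorem with a stronger conclusion. Under an explicit margin condition, the mean-square error decays exponentially, uniformly in the target, even when the errors are dependent and only upper bounds on their probabilities are known. The condition can be met on every strongly connected network by running the same algorithm with conservative error probabilities.
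\end{abstract}

\section{Introduction}
Suppose that $M$ networked agents wish to locate a target $X^*\in[0,1]$, and that each can ask yes/no questions which are answered with noise. In the decentralized 20 questions algorithm of Tsiligkaridis, Sadler and Hero \cite{TSH15}, an agent asks whether the target lies to the left of the median of its belief, applies Bayes' rule to the answer, and takes a weighted average of the result and its neighbors' beliefs. The main results of \cite{TSH15} (Theorems 1 and 2 there) concern strongly connected networks in which every agent gives itself positive weight. They state that the beliefs agree asymptotically and concentrate at $X^*$, in probability. The rate of convergence is left as an open problem.

In this paper we show that these conclusions need an additional hypothesis, and that under a suitable one they hold in a much stronger form. We establish the following.
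\begin{itemize}
\item Under the hypotheses of \cite{TSH15}, consensus and consistency can both fail (Thm.~\ref{thm:fail}). On an open set of networks, for every interior target and every $b>0$, some agent puts more than half of its mass on $[0,b]$ in a positive fraction of all rounds.
\item Under a margin condition relating the weights to the noise, all beliefs converge to the target exponentially fast, in mean square and almost surely (Thm.~\ref{thm:exp}). The bound is non-asymptotic and holds for every target. The errors need not be independent across agents or over time.
\item On every strongly connected network with positive self-reliances, the condition holds if the agents overstate their error probabilities by a prescribed amount. It also holds for the unmodified algorithm in two natural regimes (Cor.~\ref{cor:regimes}).
\end{itemize}

Our negative result differs from that of Casta\~n\'on, Tsiligkaridis and Hero \cite{CTH17}. They give a counterexample to a key lemma of \cite{TSH15}, and an alternative lemma which is stated to yield a new proof of the convergence results. Only the abstract of \cite{CTH17} was available to us, so we do not comment on its argument. Theorem~\ref{thm:fail} is a counterexample to the convergence statements themselves, as formulated in \cite{TSH15}. Its proof uses nothing from either paper.

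Our positive result differs from the rates in \cite{TT17,T26}, which concern geometric averaging. The first bounds the growth of the density at the single point $X^*$. The second treats finitely many hypotheses, and its exponential bounds require the queries to separate them at a linear rate. We treat linear averaging on a continuum, with exact median queries, and bound the estimation error itself.

Section \ref{sec:notation} fixes notation, Section \ref{sec:prior} reviews earlier work, and Section \ref{sec:alg} describes the algorithm. Section \ref{sec:conv} contains the results and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{Notation}\label{sec:notation}
The interaction matrix $\bA=\{a_{i,j}\}$ is an $M\times M$ stochastic matrix, and $a_{i,j}$ is the weight that agent $i$ puts on agent $j$. The belief of agent $i$ at time $t$ is a positive probability density $p_{i,t}$ on $[0,1]$, with distribution function $F_{i,t}$, median $\hat X_{i,t}$ and mean $\check X_{i,t}$. For an interval $\mathcal I$, the vector $\bP_t(\mathcal I)$ has entries $P_{i,t}(\mathcal I)=\int_{\mathcal I}p_{i,t}$.

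At time $t$ agent $i$ asks whether $X^*\le\hat X_{i,t}$. The answer is $y_{i,t+1}=1$ for yes and $y_{i,t+1}=-1$ for no. The answer vectors $\by_1,\dots,\by_t$ generate $\cF_t$. We work with a fixed target $X^*=x$, and write $\PP$ and $\EE$ for the corresponding law and expectation. Given a second point $b$, put
\[
u_{i,t}=F_{i,t}(x),\qquad w_{i,t}=2u_{i,t}-1,\qquad L_{i,t}=F_{i,t}(b).
\]
We write $\psi(u)=\min\{u,1-u\}$, $w^+=\max\{w,0\}$, and $I(\cdot)$ for an indicator. The lower and upper densities of a set $\mathcal S$ of times are the $\liminf$ and $\limsup$ of $|\mathcal S\cap[0,t)|/t$.

\section{Prior Work}\label{sec:prior}
\subsection{20 Questions \& Stochastic Search}
Probabilistic bisection is due to Horstein \cite{Horstein}. Burnashev and Zigangirov \cite{BZ} proved exponential convergence of a discretized version by showing that the odds against the correct cell contract in expectation. Jedynak, et al., \cite{JFS} proved that bisection is optimal for entropy loss, and Waeber, et al., \cite{WFH} obtained geometric convergence of the continuous single-agent algorithm. A centralized multi-agent version is studied in \cite{TSH14}. An asynchronous decentralized version, which we do not address, appears in \cite{T18}.

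The argument of \cite{TSH15} treats each answer as a fair coin given $\cF_t$, which makes a weighted average of the $F_{i,t}(b)$ a martingale. This is valid when the belief being bisected is the true posterior, but an averaged belief in general is not. Our convergence proof instead uses odds, as in \cite{BZ}. We maximize the odds over all future matrix products, a device borrowed from the norm construction of Rota and Strang \cite{RS}.

\subsection{Non-Bayesian Social Learning}
The averaging rule comes from Jadbabaie, et al., \cite{JMST}, who proved consistency for finitely many states and passive observations. In that setting, false beliefs under linear averaging decay at a rate given by a product of random matrices \cite{KITS}. With active queries the matrices are selected by feedback from the beliefs, and our counterexample exploits this feedback. One step of it uses a nearly inert agent to store gains made during rare favorable periods. This idea is familiar from population dynamics, where coupled sink habitats can sustain growth \cite{JY,BLSS}.

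\section{Decentralized Collaborative 20 Questions with Nominal Error Probabilities}\label{sec:alg}
We allow agent $i$ to use a nominal error probability $\tilde\epsilon_i\in(0,1/2)$ that differs from its true error probability $\epsilon_i$. Put $\delta_i=1-2\tilde\epsilon_i$.

\medskip\noindent\textbf{Algorithm 1.} Start from positive densities $p_{i,0}$. At each time $t$, each agent $i$ queries $\hat X_{i,t}$, receives $y_{i,t+1}$, and sets
\begin{equation}\label{eq:update}
p_{i,t+1}(z)=a_{i,i}\,p_{i,t}(z)\Big[1+\delta_i y_{i,t+1}\big(2I(z\le\hat X_{i,t})-1\big)\Big]+\sum_{j\ne i}a_{i,j}\,p_{j,t}(z).
\end{equation}

The bracket is the normalized likelihood of the answer. The \emph{standard run}, $\tilde\epsilon_i=\epsilon_i$, is exactly the algorithm of \cite{TSH15}. Define
\[
g_i=a_{i,i}\delta_i,\qquad g=\max_i g_i,\qquad \bB(\bc)=\bA+\operatorname{diag}(g_ic_i)\quad\text{for }\bc\in[-1,1]^M .
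\]
The matrices $\bB(\bc)$ are nonnegative.

The correct answer to agent $i$ at time $t$ is $1$ if $w_{i,t}<0$ and $-1$ if $w_{i,t}>0$. No argument below depends on which answer is correct when $w_{i,t}=0$. Apart from this tie, the model is invariant under $z\mapsto1-z$, $y\mapsto-y$. Statements for $b\ge x$ therefore follow by reflection from those for $b\le x$.

\section{Convergence of Decentralized Algorithm}\label{sec:conv}
Lemmas \ref{lem:hub}--\ref{lem:amp} lead to the counterexample, Thm.~\ref{thm:fail}. Lemmas \ref{lem:odds} and \ref{lem:rec} lead to the convergence result, Thm.~\ref{thm:exp}. The first two assumptions restate the hypotheses of \cite{TSH15}.

\begin{assumption}[Independent Binary Symmetric Channels]\label{as:bsc}
Given the target, the events that $y_{i,t}$ is wrong are independent over $i$ and $t$, with probabilities $\epsilon_i\in(0,1/2)$.
\end{assumption}

\begin{assumption}[Strong Connectivity \& Positive Self-reliances]\label{as:conn}
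The matrix $\bA$ is irreducible and has positive diagonal. We write $\bv$ for the positive probability vector with $\bv^T\bA=\bv^T$.
\end{assumption}

For Thm.~\ref{thm:exp}, Assumption \ref{as:bsc} is replaced by the following weaker one, which it implies with $q=\prod_i\epsilon_i$.

\begin{assumption}[Bounded Errors]\label{as:weak}
Given the target and $\cF_t$, the answer $y_{i,t+1}$ is wrong with probability at most $\epsilon_i\in(0,1/2)$, and each of the two unanimous answer vectors has probability at least $q>0$.
\end{assumption}

\begin{proposition}[Evolution of Interval Masses]\label{prop:cdf}
Consider Algorithm 1 under Assumption \ref{as:conn}. For every $b\in[0,1]$,
\begin{equation}\label{eq:cdf}
F_{i,t+1}(b)=\sum_j a_{i,j}F_{j,t}(b)+g_i\,y_{i,t+1}\,\psi(F_{i,t}(b)).
\end{equation}
For every interval $\mathcal I$ and time $t$ there is $\bc\in[-1,1]^M$ with $\bP_{t+1}(\mathcal I)=\bB(\bc)\bP_t(\mathcal I)$. There is $\pi_0>0$, depending only on $\bA$ and the $g_i$, such that
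\begin{equation}\label{eq:comp}
v_iP_{i,t}(\mathcal I)\ge\pi_0\,\bv^T\bP_t(\mathcal I)\qquad\text{for all }i,\ \mathcal I\text{ and }t\ge M.
\end{equation}
\end{proposition}
\begin{proof} See Appendix \ref{app:cdf}. \end{proof}

\subsection{Failure of Consensus and Consistency}
In this subsection we consider the standard run under Assumption \ref{as:bsc}. Since $\psi(u)=u-(2u-1)^+$, equation \eqref{eq:cdf} gives
\begin{equation}\label{eq:two}
\bu_{t+1}=\bB(\by_{t+1})\bu_t-\big(g_iy_{i,t+1}w_{i,t}^+\big)_i,
\qquad
\bL_{t+1}=\bB(\by_{t+1})\bL_t\quad\text{if }\max_iL_{i,t}\le\tfrac12 .
\end{equation}
Take $b<x$, and think of $L_i/u_i$ as the fraction of the mass left of the target that is far from it. An agent's own answer changes this fraction only when $w_i>0$. A wrong answer then raises it and a correct answer lowers it.

Our network contains a very noisy agent $N$, with $\delta_N\approx\delta$, for which these changes have size $\delta^2$ but mean only $O(\delta^3)$. A selector $S$, steered by a comparator $C$, discards its stored left mass only after the fraction has been lowered. What remains is biased upward. It is recirculated through a hub $H$, which an agent $G$ holds near $u_H=1/2$. Agents $D_1,D_2$ are delays. The loop works during long spells in which a slow agent $Z$ has $u_Z\approx0$, and an agent $V$ stores the gain between spells.

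We now give the parameters. Let $\delta>0$ be small, and put
\[
a=\tfrac1{100},\quad f=\frac{20\delta}{a^2},\quad \mu=\frac{a^2\delta^2}{32},\quad
\alpha=\delta^4,\quad\theta=\delta^8,\quad\zeta=\delta^{30},\quad
k=\big\lceil\tfrac23\log_2(1/\delta)\big\rceil .
\]
One weight is tuned as follows. Call $\omega=(y_t,\chi_t)_{t\le1}$, with $y_t\in\{\pm1\}$ and $\chi_t\in\{0,1\}$, \emph{admissible} if
\begin{equation}\label{eq:auto}
\chi_t=I(y_{t-1}=y_t=1)\,(1-\chi_{t-1})\qquad\text{for all }t.
\end{equation}
For such $\omega$, let $\bar n_t,\bar c_t$ be the unique bounded solutions of the contracting recursions
\begin{equation}\label{eq:ref}
\bar n_t=a\big[\bar n_{t-1}+\delta y_t(1-|\bar n_{t-1}|)\big],\qquad
\bar c_t=2\delta(\bar c_{t-1}-\chi_{t-1})+f(\bar n_t-a\delta).
\end{equation}
Set
\[
J(\omega)=\sum_{j\ge0}4^{-j-1}(\bar n_{-j}+\bar c_{1-j}),\qquad
J^*=\sup_{\omega\text{ admissible}}J(\omega),\qquad \sigma=\tfrac34(J^*-\mu).
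\]
Then $\sigma=O(\delta)$. The seven \emph{core} agents have the following ideal parameters.
\begin{center}
\begin{tabular}{c|c|c|l}
agent $i$ & $\delta_i$ & $a_{i,i}$ & other weights\\\hline
$H$ & $0$ & $1-\theta$ & $\theta(1-\alpha/2)$ on $G$, \ $\theta\alpha/2$ on $S$\\
$G$ & $1$ & $\alpha$ & the rest on $H$\\
$N$ & $\delta$ & $a$ & the rest on $H$\\
$D_1$ & $0$ & $0$ & $1$ on $N$\\
$D_2$ & $0$ & $0$ & $1$ on $D_1$\\
$C$ & $1$ & $\delta$ & $f$ on $N$, \ $\delta+fa\delta$ on $Z$, \ the rest on $H$\\
$S$ & $1$ & $1/8$ & $1/4$ on $D_2$, \ $1/4$ on $C$, \ $1/8+\sigma$ on $Z$, \ the rest on $H$
\end{tabular}
\end{center}
Let $T$ be a large integer and $\nu=\exp(-\delta^{15}T)$. For $M\ge9$, let $\mathcal U_M$ be the set of pairs $(\bA,\epsilon)$, with all $a_{i,j}>0$ and all $\epsilon_i\in(0,1/2)$, that satisfy:
\begin{itemize}
\item[(C1)] each core row of $\bA$ is at $\ell^1$ distance less than $\zeta$ from its ideal value, each core $\delta_i$ is at distance less than $\zeta$ from its ideal value, and $a_{H,V}>\zeta/4$;
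\item[(C2)] $\epsilon_G,\epsilon_C,\epsilon_S<T^{-2}$, \ $a_{Z,Z}>1-T^{-2}$, \ and $\frac12T^{-1/2}<\delta_Z<T^{-1/2}$;
\item[(C3)] $a_{V,H}>\nu$ and $a_{V,V}(1-\delta_V)>1-2\nu$.
\end{itemize}
The set $\mathcal U_M$ is nonempty and open in the parameter space, and its members satisfy Assumption \ref{as:conn}. We first fix $\delta$ sufficiently small, and then fix $T$ sufficiently large. Constants in $O(\cdot)$ are absolute. Constants in $O_\delta(\cdot)$, and the integer $t_\delta$ below, depend only on $\delta$.

An agent \emph{fires} at time $t$ if its query at time $t$ is answered no. A time is \emph{clean} if the queries of $G$, $C$ and $S$ at that time are answered correctly. An interval of times is \emph{regular} if each $t$ in it is clean and satisfies $u_{Z,t}\le\zeta$ and $|w_{H,t}|\le5\alpha$. The first lemma shows that $G$ holds the hub in place.

\begin{lemma}\label{lem:hub}
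Assume (C1). If $\psi(u_{Z,t_1})\ge1/4$ and all times in $[t_1,t_2]$ are clean, then $|w_{H,t}|\le5\alpha$ for $t_1+t_\delta\le t\le t_2$.
\end{lemma}
\begin{proof} See Appendix \ref{app:hub}. \end{proof}

The next lemma describes when the selector fires.

\begin{lemma}\label{lem:sel}
Assume (C1). There is a word $W\in\{\pm1\}^{k+4}$ such that the following hold whenever $[t_1,t_2]$ is regular and $t_1+t_\delta\le t\le t_2-3$.
\begin{itemize}
\item[(a)] $w_{C,t+1}^+=O(\delta^2)$ and $w_{S,t+3}\le\mu+O(\delta^4)$.
\item[(b)] If $S$ fires at $t+3$, then it does not fire at $t+2$, and $(y_{N,t-2},y_{N,t-1},y_{N,t})=(1,-1,1)$.
\item[(c)] If $(y_{N,t-k-2},\dots,y_{N,t+1})=W$, then $S$ fires at some time in $[t+3-2k,\,t+3]$.
\end{itemize}
\end{lemma}
\begin{proof} See Appendix \ref{app:sel}. \end{proof}

As a consequence, mass far from the target grows exponentially on regular intervals.

\begin{lemma}\label{lem:amp}
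Assume (C1), and let $T/2\le t_2-t_1\le T$. There is an event $\mathcal T\in\cF_{t_2}$, with $\PP(\mathcal T|\cF_{t_1})\to1$ uniformly as $T\to\infty$, that has the following property. If $\mathcal T$ occurs, $[t_1,t_2]$ is regular, and $\max_iL_{i,t}\le1/2$ throughout $[t_1,t_2]$, then $L_{H,t_2}\ge\nu^{-2}L_{H,t_1}$.
\end{lemma}
\begin{proof} See Appendix \ref{app:amp}. \end{proof}

\begin{theorem}\label{thm:fail}
There are $\delta$, $T$ and $\beta>0$ with the following property. Let $M\ge9$ and $(\bA,\epsilon)\in\mathcal U_M$, and consider the standard run of Algorithm 1 under Assumption \ref{as:bsc}, from any positive priors. For every target $x\in(0,1)$ and every $b\in(0,x]$, almost surely, the set of times $t$ at which
\begin{equation}\label{eq:bad}
\max_iF_{i,t}(b)>\tfrac12\qquad\text{and}\qquad\min_iF_{i,t}(b)<\tfrac1{100}
\end{equation}
has lower density at least $\beta$. The same holds with $1-F_{i,t}(b)$ in place of $F_{i,t}(b)$ for every $b\in[x,1)$.
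\end{theorem}
\begin{proof} See Appendix \ref{app:fail}. \end{proof}

\begin{corollary}\label{cor:fail}
In the setting of Theorem \ref{thm:fail}, let $b\in(0,1)$. Let $X^*$ be fixed in $(0,1)\setminus\{b,\frac12\}$, or random with a density. Then none of
\[
\max_iF_{i,t}(b)-\min_iF_{i,t}(b),\qquad |F_{j,t}(b)-I(b>X^*)|\ \ (1\le j\le M),\qquad \max_i|\check X_{i,t}-X^*|
\]
tends to zero in probability. Thus each conclusion of Theorems 1 and 2 of \cite{TSH15} fails.
\end{corollary}
\begin{proof}
By Fatou's lemma, events whose occurrence times have positive lower density with positive probability cannot have probabilities tending to zero. Condition on $X^*=x$, and reflect when needed. At a time satisfying \eqref{eq:bad}, the first quantity exceeds $0.49$, and $F_{j,t+1}(b)\ge\frac12\min_i[\bB(-\mathbf 1)]_{j,i}>0$. If $x>\frac12+b'$ with $b'>0$, then \eqref{eq:bad} for $b'$ gives $\min_i\check X_{i,t}\le(1+b')/2<x-b'/2$.
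\end{proof}

\subsection{Exponential Convergence}
In the counterexample, later answers change the influence of an agent by more than that agent's advantage over a fair coin. The following condition excludes this. Let $\mathcal H$ be the set of row vectors $\bv^T\bB(\bc_1)\cdots\bB(\bc_n)$, over all $n\ge0$ and $\bc_1,\dots,\bc_n\in[-1,1]^M$, and let
\[
\rho=\sup_{\bh\in\mathcal H}\ \max_{i,j}\ \frac{h_i/v_i}{h_j/v_j}.
\]
The \emph{margin condition} is
\begin{equation}\label{eq:margin}
\rho^2\,\frac{1+g}{1-g}<\min_i\frac{1-\epsilon_i}{\epsilon_i}.
\end{equation}
In this subsection, positive constants depend only on $\bA$, the $\tilde\epsilon_i$, the $\epsilon_i$ and $q$. For $0<b<x\le1$ put $\bm_t=\bu_t-\bL_t$, and define
\[
\Phi_t=\sup_{\bh\in\mathcal H}\frac{\bh\bL_t}{\bh\bm_t},\qquad
R_t=\#\{s: M\le s<t,\ \bv^T\bu_s\ge3/4\}.
\]
The first lemma shows that the worst-case odds $\Phi_t$ contract at the times counted by $R_t$. The second shows that these times are frequent.

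\begin{lemma}\label{lem:odds}
Under Assumptions \ref{as:conn}, \ref{as:weak} and \eqref{eq:margin}, there is $\kappa>0$ such that $\Phi_te^{\kappa R_t}$ is a supermartingale.
\end{lemma}
\begin{proof} See Appendix \ref{app:odds}. \end{proof}

\begin{lemma}\label{lem:rec}
Under the same hypotheses, there are $K_0,\gamma_0>0$ such that $\PP(R_t\le\gamma_0t)\le K_0e^{-\gamma_0t}/\bv^T\bu_0$ for all $t$.
\end{lemma}
\begin{proof} See Appendix \ref{app:rec}. \end{proof}

\begin{theorem}\label{thm:exp}
Consider Algorithm 1 under Assumptions \ref{as:conn}, \ref{as:weak} and \eqref{eq:margin}. There are $K,\gamma>0$ such that, for every target $x\in[0,1]$, every $b\in[0,1]\setminus\{x\}$, every agent $i$ and every $t\ge0$,
\begin{equation}\label{eq:rateF}
\EE\big|F_{i,t}(b)-I(b>x)\big|\le\frac{Ke^{-\gamma t}}{\min_j|F_{j,0}(b)-F_{j,0}(x)|}.
\end{equation}
If the priors are bounded below by $p_*>0$, then also
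\begin{equation}\label{eq:rateX}
\EE(\check X_{i,t}-x)^2\le\frac{2K}{p_*}e^{-\gamma t},\qquad
\EE(\hat X_{i,t}-x)^2\le\frac{4K}{p_*}e^{-\gamma t}.
\end{equation}
Each quantity under these expectations is almost surely $o(e^{-\gamma't})$ for every $\gamma'<\gamma$. The same is true of the disagreement $\max_iF_{i,t}(b)-\min_iF_{i,t}(b)$.
\end{theorem}
\begin{proof} See Appendix \ref{app:exp}. \end{proof}

Finally, we give conditions that are easy to check. For a stochastic matrix $\mathbf Q$, let $\tau_1(\mathbf Q)=\frac12\max_{i,j}\sum_l|Q_{i,l}-Q_{j,l}|$. Multiplying a vector by $\mathbf Q$ multiplies its range (maximum minus minimum) by at most $\tau_1(\mathbf Q)$ \cite[Thm.~3.1]{Seneta}. Let $\bA^*$ be the time reversal of $\bA$, with entries $a^*_{j,i}=v_ia_{i,j}/v_j$. Let $t_{\rm mix}$ be the least $n\ge1$ with $\tau_1((\bA^*)^n)\le1/2$, which is finite under Assumption \ref{as:conn}.

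\begin{corollary}\label{cor:regimes}
Under Assumptions \ref{as:conn} and \ref{as:weak}, the conclusions of Theorem \ref{thm:exp} hold in each of the following cases.
\begin{itemize}
\item[(i)] The network is arbitrary, and the nominal error probabilities are chosen so that
\[
a_{i,i}(1-2\tilde\epsilon_i)\le\frac{\min_j(1-2\epsilon_j)}{50\,t_{\rm mix}}\qquad\text{for all }i.
\]
\item[(ii)] The run is standard, all $\epsilon_i$ are equal, and $a_{i,i}\le1/(50\,t_{\rm mix})$ for all $i$.
\item[(iii)] The run is standard, the off-diagonal part of $\bA$ is primitive, and all $\epsilon_i$ are below a threshold $\epsilon_0(\bA)>0$.
\end{itemize}
\end{corollary}
\begin{proof} See Appendix \ref{app:regimes}. \end{proof}

Case (iii) covers every connected non-bipartite undirected graph. It also covers the matrices of Theorem \ref{thm:fail}, once the error probabilities are made small. Consistency of the standard run is therefore not a property of $\bA$ alone.

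\section{Conclusion}\label{sec:concl}
Strong connectivity and positive self-reliances do not make decentralized 20 questions consistent. A margin condition does, and it gives an exponential rate for every target under dependent and imperfectly known noise. Conservative error probabilities enforce the condition on any such network, with no change to the query rule, the weights or the messages.

Theorem \ref{thm:fail} shows that \eqref{eq:margin} cannot be dropped, but we do not claim that it is necessary, and we have not optimized $\gamma$. The counterexample uses widely separated scales, so it does not conflict with the simulations in \cite{TSH15}. We do not know whether the standard run can fail with fewer than nine agents, or when all agents have the same error probability.

\appendices

\section{Proof of Proposition \ref{prop:cdf}}\label{app:cdf}
\begin{proof}
Write $F=F_{i,t}(b)$ and $y=y_{i,t+1}$. The bracket in \eqref{eq:update} is $1+\delta_iy$ left of the median and $1-\delta_iy$ right of it. Its integral against $p_{i,t}$ over $[0,b]$ is $F+\delta_iyF$ if $F\le1/2$, and $F+\delta_iy(1-F)$ otherwise. This proves \eqref{eq:cdf}. Since $\psi$ is $1$-Lipschitz, subtracting \eqref{eq:cdf} at the two endpoints of $\mathcal I$ gives the second claim.

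Each $\bB(\bc)$ has row sums at most $2$ and dominates $\bB(-\mathbf 1)$ entrywise. The latter matrix is irreducible with positive diagonal, so the entries of its $M$th power are at least some $\eta>0$. For $t\ge M$, every entry of $\bP_t(\mathcal I)$ therefore lies between $\eta$ and $2^M$ times $\max_jP_{j,t-M}(\mathcal I)$. Take $\pi_0=2^{-M}\eta\min_iv_i$.
\end{proof}

\section{Proof of Lemma \ref{lem:hub}}\label{app:hub}
\begin{proof}
Take $t_1=0$. Put $U_{i,t}=2u_{i,t}=1+w_{i,t}$ and $\underline U_t=\min\{U_{H,t-2},U_{H,t-1},U_{H,t}\}$. From $U_{Z,0}\ge1/2$ we get $U_{S,1}\ge1/18$, and then $U_{H,2}\ge\delta^{12}/40$. Since $U_{H,t+1}\ge(1-2\theta)U_{H,t}$, we have $\underline U_4\ge\delta^{13}$.

Let $t\ge4$ and suppose $\underline U_t\ge\delta^{13}$. The table shows that $U_H$ moves by $O(\theta)$ per step and that $|U_{G,t-1}-U_{H,t}|\le3\alpha$. If $U_{H,t}>1-4\alpha$, then $U_{H,t+1}\ge1-5\alpha$. Otherwise $U_{G,t-1}<1$, so the query of $G$ at time $t-1$ is answered yes. Using $U_{G,t-1}\ge(1-\alpha)U_{H,t-2}-O(\zeta)$, we obtain
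\[
U_{G,t}\ge2\alpha U_{G,t-1}+(1-\alpha)U_{H,t-1}-O(\zeta)\ge(1-\alpha)(1+2\alpha)\underline U_t-O(\zeta).
\]
Since $(1-\alpha/2)(1-\alpha)(1+2\alpha)\ge1+\alpha/3$ and $\theta\alpha\underline U_t\ge\delta^{25}$, it follows that
\[
U_{H,t+1}\ge(1+\theta\alpha/3)\underline U_t-O(\zeta)\ge(1+\theta\alpha/4)\underline U_t .
\]
Thus $\min\{\underline U_t,1-5\alpha\}$ never decreases, and it grows by the factor $1+\theta\alpha/4$ every three steps until it reaches $1-5\alpha$. This gives $w_{H,t}\ge-5\alpha$ after $O_\delta(1)$ steps. The same argument for $2-U_{i,t}$, with yes and no exchanged, gives $w_{H,t}\le5\alpha$.
\end{proof}

\section{Proof of Lemma \ref{lem:sel}}\label{app:sel}
\begin{proof}
In terms of $w$, equation \eqref{eq:cdf} reads
\[
w_{i,t+1}=a_{i,i}\big[w_{i,t}+\delta_iy_{i,t+1}(1-|w_{i,t}|)\big]+\sum_{j\ne i}a_{i,j}w_{j,t}.
\]
For $i\in\{C,S\}$ at a clean time, the bracket equals $2w_{i,t}+1-2I(i\text{ fires at }t)+O(\zeta)$. On a regular interval, $w_H=O(\delta^4)$ and $w_Z=-1+O(\zeta)$. Put
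\[
y_t=y_{N,t},\quad n_t=w_{N,t},\quad c_t=w_{C,t+1},\quad s_t=w_{S,t+3},
\]
and let $\chi_t=I(C\text{ fires at }t+1)$ and $\phi_t=I(S\text{ fires at }t+3)$. Since $w_{D_2,t+2}=n_t+O(\zeta)$, the table gives
\begin{align}
n_t&=a\big[n_{t-1}+\delta y_t(1-|n_{t-1}|)\big]+O(\delta^4),\label{eq:n}\\
c_t&=2\delta(c_{t-1}-\chi_{t-1})+f(n_t-a\delta)+O(\delta^4),\label{eq:c}\\
s_t&=\tfrac14(s_{t-1}-\phi_{t-1}+n_t+c_{t+1})-\sigma+O(\delta^4).\label{eq:s}
\end{align}
Given the answers, these recursions are contractions. We discard the first $O_\delta(1)$ steps whenever this is needed to make the effect of initial values $O(\delta^4)$.

\emph{The comparator.} From \eqref{eq:n},
\begin{equation}\label{eq:nexp}
n_t=a\delta\,(y_t+ay_{t-1}+a^2y_{t-2}+\cdots)+O(\delta^2).
\end{equation}
Hence $f(n_t-a\delta)$ is $O(\delta^2)$, is at least $10\delta^2$ if $y_{t-1}=y_t=1$, and is at most $-10\delta^2$ otherwise. Applying \eqref{eq:c} twice gives first $c_t=O(\delta)$ and then
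\begin{equation}\label{eq:cexp}
c_t=-2\delta\chi_{t-1}+O(\delta^2).
\end{equation}
This proves the first half of (a). If $\chi_{t-1}=1$, then $c_t<0$, so $\chi_t=0$. If $\chi_{t-1}=0$, then $c_t$ has the sign of $n_t-a\delta$, because $|2\delta c_{t-1}|\le5\delta^2$. Therefore $(y_t,\chi_t)$ obeys \eqref{eq:auto}.

Rule \eqref{eq:auto} has three states: $(-1,0)$, $(1,0)$ and $(1,1)$. They are forced by answer strings ending in $(-1)$, $(-1,1)$ and $(-1,1,1)$, respectively. Each state has a predecessor, so the observed sequence extends admissibly to the infinite past. Let $\omega^t$ be this extension, shifted so that time $t$ has index $0$. By contraction, $n$ and $c$ are within $O(\delta^4)$ of the corresponding solutions of \eqref{eq:ref}. Unrolling \eqref{eq:s} and using $\frac43\sigma=J^*-\mu$, we get
\begin{equation}\label{eq:srep}
s_t=\mu-\big(J^*-J(\omega^t)\big)-\sum_{j\ge1}4^{-j}\phi_{t-j}+O(\delta^4),
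\end{equation}
where $\phi$ is taken to be $0$ before the interval. This proves the second half of (a).

\emph{Proof of (b).} The expansions \eqref{eq:nexp} and \eqref{eq:cexp} also hold for $\bar n$ and $\bar c$. With $Q(\omega)=\sum_{j\ge0}4^{-j}(y_{-j}-200\chi_{-j})$, they give
\[
\Big|\frac{4J(\omega)}{a\delta}-Q(\omega)\Big|\le\frac43\cdot\frac1{99}+O(\delta)<0.02 .
\]
The alternating sequence with $y_0=1$ and $\chi\equiv0$ is admissible and has $Q=4/5$. If $(y_{-2},y_{-1},y_0)\ne(1,-1,1)$, there are three cases:
\begin{itemize}
\item $y_0=-1$, and then $Q\le-2/3$;
\item $y_{-1}=y_0=1$, and then $\chi_0+\chi_{-1}=1$, so $Q\le4/3-50$;
\item $(y_{-2},y_{-1},y_0)=(-1,-1,1)$, and then $Q\le1-\frac14-\frac1{16}+\frac1{48}=\frac{17}{24}$.
\end{itemize}
In each case $J^*-J(\omega)\ge a\delta/100$. If $\phi_t=1$, then $s_t\ge0$. Since $\mu=O(\delta^2)$, equation \eqref{eq:srep} excludes these three cases for $\omega^t$, and it also excludes $\phi_{t-1}=1$.

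\emph{Proof of (c).} Fix an admissible $\omega^*$ with $J(\omega^*)\ge J^*-\mu/4$. Let $W$ consist of three answers that force the state of $\omega^*$ at index $-k$, followed by the answers of $\omega^*$ at indices $-k+1,\dots,1$. If $W$ occurs as in (c), then $\omega^t$ and $\omega^*$ agree on $[-k,1]$. Their solutions of \eqref{eq:ref} differ by $O(\delta)$ at every index, and by $O(\delta8^{-j})$ at index $-k+j$ for $j\ge0$. Hence
\[
|J(\omega^t)-J(\omega^*)|=O(\delta4^{-k})=O(\delta^{7/3}).
\]
If $\phi_{t-1}=\dots=\phi_{t-2k}=0$, then \eqref{eq:srep} and $4^{-2k}\le\delta^{8/3}$ give $s_t\ge\frac34\mu-O(\delta^{7/3})>0$. So $\phi_t=1$.
\end{proof}

\section{Proof of Lemma \ref{lem:amp}}\label{app:amp}
\begin{proof}
We keep the notation of Appendix \ref{app:sel}. Sums over $t$ run through $[t_1,t_2)$. The estimates below may fail within $O_\delta(1)$ steps of either end, and those steps contribute $O_\delta(1)$ to each sum.

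\emph{The event $\mathcal T$.} Cut $y_{t_1+1},\dots,y_{t_2}$ into consecutive blocks of length $4k$. Let $\mathcal T$ be the event that at least $\delta^{3/4}T$ blocks end with $W$, and that
\begin{equation}\label{eq:typ}
\sum_t(y_{t+1}+2\delta)\,n_t^+\ge-T^{2/3}.
\end{equation}
Given the past, each answer of $N$ takes either value with probability at least $(1-2\delta)/2$. So each block ends with $W$ with conditional probability at least $\delta^{2/3}/64$. There are at least $T/(9k)$ blocks, and $\delta^{2/3}/(576k)\ge2\delta^{3/4}$ for small $\delta$. The partial sums in \eqref{eq:typ} form a submartingale with bounded increments. Azuma's inequality, applied to both requirements, gives $\PP(\mathcal T|\cF_{t_1})\to1$ uniformly. From now on we assume all the hypotheses of the lemma.

\emph{A linear comparison.} Let $\ell_t$ be the vector on the core that starts at time $t_1$ from the unit vector at $H$ and evolves by the core submatrix of $\bB(\by_{t+1})$. By \eqref{eq:two} and nonnegativity, $L_{H,t_2}\ge\ell_{H,t_2}L_{H,t_1}$. We have $\ell_{H,t+1}\ge(1-2\theta)\ell_{H,t}$, and by induction
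\[
(\ell_G,\ell_N,\ell_C,\ell_{D_1},\ell_{D_2},\ell_S)\le(2,2,2,3,4,4)\,\ell_H .
\]
Indeed, by the table, this bound at time $t$ bounds the left side at time $t+1$ by $(1.1,1.1,1.1,2.1,3.1,2.9)\,\ell_{H,t}$.

With $U=1+w$, define
\[
r_t=\frac{\ell_{H,t}}{U_{H,t}},\qquad e_{i,t}=\frac{\ell_{i,t}}{r_t}-U_{i,t}.
\]
Then $e_{H,t}=0$ and $e_{i,t}=O(1)$. Agents outside the core contribute $O(\zeta)$ to $U_{i,t+1}$ for each core agent $i$. So \eqref{eq:two} gives
\begin{equation}\label{eq:exc}
\frac{\ell_{i,t+1}}{r_t}-U_{i,t+1}=\sum_{j\text{ in core}}[\bB(\by_{t+1})]_{i,j}\,e_{j,t}+2g_iy_{i,t+1}w_{i,t}^++O(\zeta),
\end{equation}
and the ideal parameters may be used on the right. For $i=H$ this says
\begin{equation}\label{eq:r}
\Big(\frac{r_{t+1}}{r_t}-1\Big)U_{H,t+1}=\theta\Big(1-\frac\alpha2\Big)e_{G,t}+\frac{\theta\alpha}2e_{S,t}+O(\zeta).
\end{equation}
In particular $r_{t+1}/r_t=1+O(\theta)$, so for $i\ne H$ the left side of \eqref{eq:exc} is $e_{i,t+1}+O(\theta)$. Since $w_G=O(\alpha)$ and $\theta=\alpha^2$, we get $|e_{G,t+1}|\le2\alpha|e_{G,t}|+O(\alpha^2)$, and hence $e_{G,t}=O(\alpha^2)$. As $U_H=1+O(\alpha)$, equation \eqref{eq:r} becomes
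\begin{equation}\label{eq:logr}
\log\frac{r_{t+1}}{r_t}=\frac{\delta^{12}}2\big(e_{S,t}+O(\delta^4)\big).
\end{equation}
It remains to bound $\sum_te_{S,t}$ from below.

\emph{The noisy agent.} For $i=N$, equation \eqref{eq:exc} reads
\begin{equation}\label{eq:eN}
e_{N,t+1}=a(1+\delta y_{t+1})e_{N,t}+2a\delta\,y_{t+1}n_t^++O(\theta).
\end{equation}
By \eqref{eq:nexp}, $n_t^+$ differs from $a\delta I(y_t=1)$ by at most $a^2\delta/(1-a)+O(\delta^2)$. Hence $|e_{N,t}|\le2a^2\delta^2/(1-a)^2+O(\delta^3)$. Since $2a^2\delta^2=64\mu$, substituting back into \eqref{eq:eN} gives
\begin{equation}\label{eq:eNexp}
e_{N,t}=64\mu\,\big[y_tI(y_{t-1}=1)+\vartheta_t\big],\qquad
|\vartheta_t|\le\frac a{1-a}+\frac a{(1-a)^2}+O(\delta)<\frac1{48}.
\end{equation}
Summing \eqref{eq:eN}, and using \eqref{eq:typ} with $n_t=O(\delta)$ and $e_{N,t}=O(\delta^2)$, we obtain
\begin{equation}\label{eq:sumN}
\sum_te_{N,t}\ge-O(\delta^3T)-O_\delta(T^{2/3}).
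\end{equation}

\emph{The selector.} The delays give $e_{D_2,t+2}=e_{N,t}+O(\theta)$. For the comparator,
\[
|e_{C,t+1}|\le2\delta|e_{C,t}|+2\delta w_{C,t}^++f|e_{N,t}|+O(\theta),
\]
so $e_{C,t}=O(\delta^3)$ by Lemma \ref{lem:sel}(a). Put $E_t=e_{S,t+3}$. At clean times $s_t^+=\phi_ts_t$, so \eqref{eq:exc} for $i=S$ gives
\begin{equation}\label{eq:E}
4E_t=(1-\phi_{t-1})E_{t-1}-\phi_{t-1}s_{t-1}+e_{N,t}+O(\delta^3).
\end{equation}
Dropping the nonpositive term $-\phi_{t-1}s_{t-1}$ and unrolling within the interval,
\[
E_t\le\sum_{j\ge0}4^{-j-1}\,e_{N,t-j}\prod_{l=1}^j(1-\phi_{t-l})+O(\delta^3).
\]
Suppose $\phi_t=1$. By Lemma \ref{lem:sel}(b), $\phi_{t-1}=0$ and $(y_{t-2},y_{t-1},y_t)=(1,-1,1)$. The main term in the bracket of \eqref{eq:eNexp} is then $0$ at time $t$, is $-1$ at time $t-1$, and is at most $1$ at earlier times. Therefore
\[
E_t\le16\mu\Big(0-\frac14+\frac1{12}+\frac43\cdot\frac1{48}\Big)+O(\delta^3)=-\frac{20}9\mu+O(\delta^3).
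\]
With Lemma \ref{lem:sel}(a), this shows that $E_t+s_t\le-\mu$ whenever $\phi_t=1$.

By Lemma \ref{lem:sel}(c) and the definition of $\mathcal T$, we have $\sum_t\phi_t\ge\delta^{3/4}T-O_\delta(1)$, because the windows belonging to different blocks are disjoint. Summing \eqref{eq:E} and using \eqref{eq:sumN},
\begin{align*}
3\sum_tE_t&=-\sum_t\phi_t(E_t+s_t)+\sum_te_{N,t}+O(\delta^3T)+O_\delta(1)\\
&\ge\frac{a^2}{32}\,\delta^{11/4}T-O(\delta^3T)-O_\delta(T^{2/3}).
\end{align*}
Since $11/4<3$, the first term dominates for small $\delta$ and then large $T$. Equation \eqref{eq:logr} then gives $\log(r_{t_2}/r_{t_1})\ge3\delta^{15}T$. Finally $U_H\in[1/2,2]$, so $\ell_{H,t_2}\ge\frac14e^{3\delta^{15}T}\ge\nu^{-2}$.
\end{proof}

\section{Proof of Theorem \ref{thm:fail}}\label{app:fail}
\begin{proof}
By reflection we may assume $0<b\le x<1$. None of the requirements on $\delta$ and $T$ depends on $x$, $b$, $M$ or the priors.

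\emph{Step 1: $u_Z$ is often far from $0$ and $1$.} Let $\xi_t=1$ if $y_{Z,t}$ is correct, and $\xi_t=-1$ otherwise. The map $u\mapsto u+\delta_Zy\psi(u)$ multiplies $\psi(u)$ by $1+\delta_Z\xi$ when $\psi(u)\le1/4$, and by at least $1-\delta_Z$ always. Since $\psi$ is concave and nonnegative,
\[
\log\frac{\psi(u_{Z,t+1})}{\psi(u_{Z,t})}\ge\log a_{Z,Z}+\log(1+\delta_Z\xi_{t+1})-3\delta_Z\,I\big(\psi(u_{Z,t})>\tfrac14\big).
\]
The partial sums of the left side are bounded above. The $\xi_t$ are i.i.d., and $\EE\log(1+\delta_Z\xi_t)\ge\delta_Z^2/2$ by Pinsker's inequality. By (C2), $\log a_{Z,Z}\ge-\delta_Z^2/4$. The strong law of large numbers shows that, almost surely, the times with $\psi(u_{Z,t})>1/4$ have lower density at least $\delta_Z/12\ge T^{-1/2}/24$.

\emph{Step 2: regular intervals are frequent.} Let $T_0=\lceil T^{2/3}\rceil$, which exceeds $t_\delta$ for large $T$. Let $\mathcal E_\tau\in\cF_{\tau+T+1}$ be the event that:
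\begin{itemize}
\item $\psi(u_{Z,\tau})>1/4$, and all times in $[\tau,\tau+T]$ are clean;
\item $u_{Z,t}\le\zeta$ throughout $[\tau+T_0,\tau+T]$;
\item the event $\mathcal T$ of Lemma \ref{lem:amp} occurs for $[\tau+T_0,\tau+T]$.
\end{itemize}
On $\mathcal E_\tau$, the interval $[\tau+T_0,\tau+T]$ is regular by Lemma \ref{lem:hub}.

Suppose $\psi(u_{Z,\tau})>1/4$. With conditional probability at least $4^{-T_0}$, the times $\tau,\dots,\tau+T_0-1$ are clean and $Z$ fires at each of them. In that case $u_{Z,t}\le3/4$ and $u_{Z,t+1}\le(1-\delta_Z/3)u_{Z,t}+T^{-2}$ at these times. Hence
\[
u_{Z,\tau+T_0}\le e^{-T^{1/6}/6}+6T^{-3/2},
\]
which tends to $0$ as $T\to\infty$. At all times $\EE[u_{Z,t+1}|\cF_t]\le(1+1/T)u_{Z,t}+T^{-2}$, so $(u_{Z,t}+1/T)(1+1/T)^{-t}$ is a nonnegative supermartingale. By the maximal inequality, the conditional probability that $u_Z$ exceeds $\zeta$ during $[\tau+T_0,\tau+T]$ is at most $3(u_{Z,\tau+T_0}+1/T)/\zeta$, which also tends to $0$. By (C2) and Lemma \ref{lem:amp}, the remaining requirements of $\mathcal E_\tau$ fail with conditional probability tending to $0$. Thus, for large $T$,
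\[
\PP(\mathcal E_\tau|\cF_\tau)\ge\tfrac12\,4^{-T_0}\,I\big(\psi(u_{Z,\tau})>\tfrac14\big).
\]
Along each residue class of $\tau$ modulo $T+1$, the variables $I(\mathcal E_\tau)-\PP(\mathcal E_\tau|\cF_\tau)$ are bounded martingale differences, so their averages tend to zero almost surely. By Step 1, the times $\tau$ at which $\mathcal E_\tau$ occurs almost surely have lower density at least $\beta_1=4^{-T_0}T^{-1/2}/48$.

\emph{Step 3: the mass of $[0,b]$ cannot stay small.} Call $\tau$ \emph{quiet} if $\mathcal E_\tau$ occurs and $\max_iL_{i,t}\le1/2$ throughout $[\tau+T_0,\tau+T]$. By \eqref{eq:cdf}, (C1) and (C3), at all times
\[
L_{V,t+1}\ge(1-2\nu)L_{V,t}+\nu L_{H,t},\qquad L_{H,t+1}\ge\tfrac14\zeta L_{V,t}.
\]
For large $T$ this gives $L_{H,\tau+T_0}\ge\frac18\zeta L_{V,\tau}$. If $\tau$ is quiet, Lemma \ref{lem:amp} then gives $L_{H,\tau+T}\ge\frac18\zeta\nu^{-2}L_{V,\tau}\ge\nu^{-1}L_{V,\tau}$. Hence, for every $\tau$,
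\[
\log L_{V,\tau+T+1}-\log L_{V,\tau}\ge(T+1)\log(1-2\nu)+I(\tau\text{ is quiet})\log2 .
\]
The partial sums of the left side are bounded above, because $0<L_{V,t}\le1$. So the quiet times have upper density at most $12\nu T$. This is less than $\beta_1/2$ for large $T$, since $\nu=e^{-\delta^{15}T}$ while $\beta_1=e^{-O(T^{2/3})}$.

Consequently, the times $\tau$ that are not quiet but at which $\mathcal E_\tau$ occurs have lower density at least $\beta_1/2$. Each yields a time $t\in[\tau+T_0,\tau+T]$ with $\max_iL_{i,t}>1/2$ and $L_{Z,t}\le u_{Z,t}\le\zeta<1/100$. Each such $t$ arises from at most $T$ values of $\tau$. The theorem follows with $\beta=\beta_1/(2T)$.
\end{proof}

\section{Proof of Lemma \ref{lem:odds}}\label{app:odds}
\begin{proof}
Drop the index $t$, and write $y_i=y_{i,t+1}$. By \eqref{eq:cdf}, $\bL_{t+1}=\bB^L\bL$ and $\bm_{t+1}=\bB^m\bm$, where
\[
\bB^L=\bB\big((y_ic_i^L)_i\big),\quad \bB^m=\bB\big((y_ic_i^m)_i\big),\quad
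c_i^L=\frac{\psi(L_i)}{L_i},\quad c_i^m=\frac{\psi(u_i)-\psi(L_i)}{m_i}.
\]
The difference $d_i=c_i^L-c_i^m$ equals $0$ if $u_i\le1/2$, equals $w_i/m_i$ if $L_i\le1/2<u_i$, and equals $1/L_i$ if $L_i>1/2$. Thus $d_i\ge w_i^+$, and whenever $d_i>0$ the answer $y_i=1$ is wrong.

For $\bh\in\mathcal H$,
\[
\frac{\bh\bL_{t+1}}{\bh\bm_{t+1}}
=\frac{\bh\bB^m\bL}{\bh\bB^m\bm}\cdot\frac{\bh\bB^L\bL}{\bh\bB^m\bL}
\le\Phi_t\Big(1+\sum_ig_id_iy_i\,\frac{h_iL_i}{\bh\bB^m\bL}\Big),
\]
because $\bh\bB^m\in\mathcal H$. Rescale $\bh$ so that $\bv^T\le\bh\le\rho\bv^T$, and put $\pi_i=v_iL_i/\bv^T\bL$. Since $(1-g)\bv^T\le\bv^T\bB^m\le(1+g)\bv^T$,
\[
\frac{\pi_i}{\rho(1+g)}\le\frac{h_iL_i}{\bh\bB^m\bL}\le\frac{\rho\,\pi_i}{1-g}.
\]
These bounds depend neither on $\bh$ nor on the new answers. Taking the supremum over $\bh$,
\[
\Phi_{t+1}\le\Phi_t\Big(1+\sum_ig_id_i\pi_i\Big[\frac{\rho\,I(y_i=1)}{1-g}-\frac{I(y_i=-1)}{\rho(1+g)}\Big]\Big).
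\]
The conditional expectation of the right side involves only the marginal error probabilities. Hence
\[
\EE[\Phi_{t+1}|\cF_t]\le\Phi_t\Big(1-\kappa_0\sum_ig_id_i\pi_i\Big),\qquad
\kappa_0=\min_i\Big\{\frac{1-\epsilon_i}{\rho(1+g)}-\frac{\rho\,\epsilon_i}{1-g}\Big\},
\]
and $\kappa_0>0$ by \eqref{eq:margin}. If $t\ge M$ and $\bv^T\bu_t\ge3/4$, then some agent has $d_i\ge w_i\ge1/2$, and $\pi_i\ge\pi_0$ by \eqref{eq:comp}. Take $\kappa=\frac12\kappa_0\pi_0\min_ig_i$.
\end{proof}

\section{Proof of Lemma \ref{lem:rec}}\label{app:rec}
\begin{proof}
Put $\bar u_t=\bv^T\bu_t$ and $u_*=\frac12\min_iv_i$. Condition \eqref{eq:margin} and $\rho\ge1$ imply $g_i<1-2\epsilon_i$. If $\bar u_t<u_*$, then all $u_{i,t}<1/2$, so every correct answer is yes. In that case $\bar u_{t+1}/\bar u_t$ is a convex combination of the numbers $1+g_iy_{i,t+1}$, with weights $v_iu_{i,t}/\bar u_t$. Jensen's inequality gives
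\[
\EE\Big[\frac{\bar u_t}{\bar u_{t+1}}\Big|\cF_t\Big]\le\lambda:=\max_i\frac{1-g_i(1-2\epsilon_i)}{1-g_i^2}<1 .
\]
At all times $\bar u_{t+1}\ge(1-g)\bar u_t$. So, with $R'_t=\#\{s<t:\bar u_s\ge u_*\}$, the process $\bar u_t^{-1}\lambda^{-t}(\lambda(1-g))^{R'_t}$ is a supermartingale. Define $\gamma_1>0$ by $(\lambda(1-g))^{\gamma_1}=\lambda^{1/2}$. Since $\bar u_t\le1$, Markov's inequality gives
\begin{equation}\label{eq:Rprime}
\PP(R'_t\le\gamma_1t)\le\lambda^{t/2}/\bar u_0 .
\end{equation}

For $t\ge M$, applying \eqref{eq:comp} to $[0,x]$ and $(x,1]$ gives $v_i\psi(u_{i,t})\ge\pi_0\psi(\bar u_t)$. A unanimous yes therefore increases $\bar u_t$ by at least $g\pi_0\psi(\bar u_t)$. So there is a constant $n_0$ such that $n_0$ consecutive unanimous yes answers, starting from $\bar u\ge u_*$, end with $\bar u\ge3/4$.

Start a trial at the first time $s\ge M$ with $\bar u_s\ge u_*$. Start each later trial at the first such time at least $n_0+1$ steps after the previous start. A trial succeeds if its first $n_0$ answer vectors are unanimous yes, which has conditional probability at least $q^{n_0}$. Distinct successful trials completed before time $t$ contribute distinct times to $R_t$. On $\{R'_t>\gamma_1t\}$, at least $n'=\lfloor(\gamma_1t-M-n_0)/(n_0+1)\rfloor$ trials are completed before time $t$.

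Count trials that never start as successes. By Azuma's inequality, the probability of fewer than $q^{n_0}n'/2$ successes among the first $n'$ trials is exponentially small in $t$. Together with \eqref{eq:Rprime} and $\bar u_0\le1$, this proves the lemma, after enlarging $K_0$ to cover small $t$.
\end{proof}

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}
\begin{proof}
For $b\in\{0,1\}$ the left side of \eqref{eq:rateF} is zero. By reflection we may assume $0<b<x$. Put $m_*=\min_jm_{j,0}$. Then $\Phi_0\le1/m_*$ and $\bv^T\bu_0\ge m_*$. Since $\bv^T\in\mathcal H$ and $\bv^T\bm_t\le1$, we have $\bv^T\bL_t\le\min\{1,\Phi_t\}$. Lemmas \ref{lem:odds} and \ref{lem:rec} give
\[
\EE[\bv^T\bL_t]\le e^{-\kappa\gamma_0t}\,\EE\big[\Phi_te^{\kappa R_t}\big]+\PP(R_t\le\gamma_0t)
\le\frac{e^{-\kappa\gamma_0t}+K_0e^{-\gamma_0t}}{m_*}.
\]
As $L_{i,t}\le\bv^T\bL_t/v_i$, this proves \eqref{eq:rateF}.

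If the priors are at least $p_*$, the denominator in \eqref{eq:rateF} is at least $p_*|b-x|$. Hence
\[
\EE\int_0^1(z-x)^2p_{i,t}(z)\,dz=\int_0^12|b-x|\;\EE\big|F_{i,t}(b)-I(b>x)\big|\,db\le\frac{2K}{p_*}e^{-\gamma t}.
\]
The integral inside the first expectation is at least $(\check X_{i,t}-x)^2$, by Jensen's inequality. It is also at least $\frac12(\hat X_{i,t}-x)^2$, because half of the mass lies beyond the median. This proves \eqref{eq:rateX}.

Finally, if $Y_t\ge0$ and $\EE Y_t=O(e^{-\gamma t})$, then $\sum_te^{\gamma't}Y_t$ has finite mean for $\gamma'<\gamma$, so its terms tend to zero almost surely. The disagreement is at most $\sum_i|F_{i,t}(b)-I(b>x)|$. The almost sure statements follow.
\end{proof}

\section{Proof of Corollary \ref{cor:regimes}}\label{app:regimes}
\begin{proof}
We verify \eqref{eq:margin} in each case.

(i) Write $n=t_{\rm mix}$ and $\eta=(1+g)^n-1$. Since $ng\le1/50$, we have $\eta\le1.02\,ng\le1/40$. In the coordinates $\varphi_j=h_j/v_j$, the map $\bh\mapsto\bh\bB(\bc)$ is $\varphi\mapsto(\bA^*+\operatorname{diag}(g_jc_j))\varphi$. A product of $l\le n$ such maps differs from $(\bA^*)^l$ by at most $\eta$ in the $\ell^\infty$ operator norm.

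Let $\varrho=\max_j\varphi_j/\min_j\varphi_j$. Starting from $\varphi=\mathbf 1$, fewer than $n$ steps give $\varrho\le(1+\eta)/(1-\eta)\le1+5\eta$. If $\varrho\le1+5\eta\le9/8$, then after $n$ more steps the new ratio $\varrho'$ satisfies
\[
\varrho'-1\le\frac{(\varrho-1)/2+2\eta\varrho}{1-\eta\varrho}\le\frac{4.75\,\eta}{1-9/320}\le5\eta .
\]
By induction $\rho\le1+5\eta\le1+6ng$. Therefore, for every $i$,
\[
\log\Big(\rho^2\,\frac{1+g}{1-g}\Big)\le15\,ng<2(1-2\epsilon_i)\le\log\frac{1-\epsilon_i}{\epsilon_i}.
\]

(ii) This is a special case of (i).

(iii) Let $\bA^\circ$ be the off-diagonal part of $\bA$, and choose $n$ and $\eta>0$ so that all entries of $(\bA^\circ)^n$ are at least $\eta$. Entrywise, $\bA^\circ\le\bB(\bc)\le2\bA$. A product of $n$ matrices $\bB(\bc)$ thus has all its entries in $[\eta,2^n]$. So $h_i/h_j\le2^n/\eta$ for every $\bh\in\mathcal H$ with at least $n$ factors. With $l<n$ factors, $\bv^T(\bA^\circ)^l\le\bh\le2^l\bv^T$, and the lower bound is positive because $\bA^\circ$ has no zero column.

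Hence $\rho$ is bounded in terms of $\bA$ alone. Also $g\le\max_ia_{i,i}<1$. The left side of \eqref{eq:margin} is therefore bounded independently of the error probabilities, while the right side tends to infinity as $\max_i\epsilon_i\to0$.
\end{proof}

\end{document}
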